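# The Cycle Time of Incremental Estimation in Dynamic Sensor Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—In incremental estimation a single token carries the estimate from sensor to sensor, and a cycle is complete when all $m$ sensors have held it. We determine how long a cycle must take when the links change and the routing is distributed. Time is slotted, and a slot has room for $r$ rounds of communication. The graph of each slot is connected and has bounded degree, and the sequence of graphs is unknown but fixed in advance. Control message size and local computation are unrestricted. For $r\le\sqrt m/\log^2m$, we show that the best worst-case expected cycle time is $\Theta((m/r)^2\log m)$ slots. The lower bound holds on paths, even if the whole past topology is known. Thus, for bounded $r$, no distributed rule beats a random walk by more than a constant factor in the worst case. The upper bound is attained by a new rule that transmits the token at most once per slot. For $r\ge\sqrt m$ this rule needs $O(m\log^5m)$ slots. We deduce a convergence rate for incremental stochastic gradient descent with convex costs of quadratic growth.

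## I. INTRODUCTION

Incremental methods let a network fit a model without collecting its measurements in one place. Ram, Nedić and Veeravalli [1] proposed the Incremental Robbins-Monro Gradient (IRMG) algorithm for the problem

$$\min_{x\in X} f(x),\qquad f=\sum_{i=1}^m f_i,\qquad f_i(x)=E[g_i(x,R_i)], \tag{1}$$

where only sensor $i$ observes samples of $R_i$. The estimate travels around a fixed ring, and the error is bounded in terms of the number of cycles. They closed by asking how incremental algorithms behave under asynchronous communication and dynamic topologies.

This paper addresses dynamic topologies. The progress that [1] guarantees in a cycle does not depend on the order of the sensors. The difficulty is to complete the cycle. On a ring this takes $m$ transmissions. How long does it take when the links keep changing and each sensor learns only what its neighbors tell it?

The usual approach is to move the estimate by a Markov chain [2], [3]. The simple random walk can need exponential time on a dynamic graph [4], but lazy reversible walks with a fixed stationary distribution behave much as on static graphs [5], [6]. In particular, the lazy Metropolis walk visits all sensors in $O(m^2\log m)$ expected steps [6].

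Much more is possible when the entire future topology is known. For connected graphs of bounded degree and one hop per slot, Bastide et al. [7] found tours of length $O(m^{3/2}\sqrt{\log m})$, and Meintrup [8] recently obtained $O(m\log^3m)$. The known lower bound in that setting is $\Omega(m\log m)$ [9], [10]. With unbounded degrees it becomes $\Omega(m^2)$ [9].

For distributed routing with bounded degrees, these results leave a gap of a factor $m$. One might hope to close it from above, since depth-first search is linear on a static graph and a little memory can speed up a Markov chain [11]. The larger lower bounds that we know of concern particular walks, or restricted classes of algorithms for other tasks [12], [13].

We close the gap, and we find how the answer depends on the number $r$ of communication rounds for which a topology lasts. For $r\le\sqrt m/\log^2m$, a cycle takes $\Theta((m/r)^2\log m)$ slots in the worst case. Markov routing is therefore order-optimal when $r$ is bounded. Up to logarithmic factors, $\sqrt m$ rounds per slot are necessary and sufficient for a cycle of nearly linear length. These statements concern topologies fixed in advance, and they place no limit on the size of control messages.

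Section II gives the model. Section III presents the routing rule and the theorems, and Section IV applies them to the estimation of a spatial average. Section V concludes. The proofs are in the Appendix.

## II. PRELIMINARIES

### A. Dynamic networks and distributed routing

The sensors have distinct identities. In slot $t=1,2,\dots$ their links form a connected undirected graph $G_t$ of maximum degree at most $\Delta$, where $\Delta\ge2$ is fixed. The sequence $\{G_t\}$ may depend on the routing rule, but not on its random bits or on the measurements. This is the always-connected model of [14] with an oblivious adversary.

At the start of a slot each sensor learns the set of its neighbors. The slot then has $r\ge1$ rounds. In a round, each sensor may send an arbitrary message to each neighbor. There is one *token*, which cannot be copied, and its holder may attach it to one of these messages.

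A *distributed routing rule* is any randomized protocol of this kind. The sensors know $m$, $r$, $\Delta$ and the slot number, and they have unlimited memory and computing power. The *cycle time* is the number of slots until every sensor has held the token. Let $T^*(m,r)$ be the infimum, over all rules, of the worst-case expected cycle time over graph sequences and initial holders.

We use the following consequence of [6, Theorem 1.4]. Consider a sequence of lazy, irreducible, reversible transition matrices on $m$ states with a common stationary distribution. If each has maximum expected hitting time at most $t_{\rm hit}$, then the walk driven by the sequence has expected cover time $O(t_{\rm hit}\log m)$. Moving to each neighbor with probability $1/(2\Delta)$ gives $t_{\rm hit}\le2\Delta m^2$, and hence expected cycle time $O(m^2\log m)$.

### B. Incremental Robbins-Monro gradient method

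Cycle $n=0,1,\dots$ starts with the estimate $x_n\in X$ in the token. The first time sensor $i$ holds the token in this cycle, it takes a fresh sample of $R_i$ and replaces the estimate $z$ by

$$\mathcal P_X\big[z-\alpha_n\nabla g_i(z,R_i)\big]. \tag{2}$$

Here $\mathcal P_X$ is the projection onto $X$ and $\alpha_n$ is the step size. The token carries $n$ and a count of the updates. After $m$ updates its estimate is $x_{n+1}$, and the next cycle begins. On a ring this is the algorithm of [1].

## III. ROUTING RULE AND MAIN RESULTS

The rule makes the token move quickly away from its earlier positions while preserving the uniform distribution. It is built from slots, legs and phases. If $r<9$ or $m<144$, we simply use the walk of Section II-A. Otherwise we replace $r$ by $\min(r,\lfloor\sqrt m\rfloor)$ and let $\ell$ be the largest multiple of 4 with $2\ell<r$. Then $\ell\ge r/4$.

**Patches.** Order all pairs of sensors lexicographically. Delete from the current graph every edge that is the largest edge of some cycle of length at most $\ell$. The remaining graph $H$ has no cycle of length at most $\ell$. It is connected, because it contains the minimum spanning tree.

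Each edge of $H$ gives two *arcs*, one in each direction. Define a permutation of the arcs by $\sigma(u,v)=(v,u')$, where $u'$ follows $u$ in the cyclic order, by identity, of the neighbors of $v$ in $H$. For an arc $e$, let $v_{e,1},\dots,v_{e,\ell}$ be the tails of $e,\sigma e,\dots,\sigma^{\ell-1}e$. These sensors induce a connected subgraph, the *patch* $P_e$.

**Legs.** A leg has a scale $s\ge1$ and positive weights $\omega_u$, one for each sensor. It lasts $\lceil C_0\tau(s)\rceil$ slots, where

$$\tau(s)=s+s^2/\ell^2$$

and $C_0$ depends only on $\Delta$. At the start of the leg, the token is labeled with the identity of its holder.

Let $M(u,w)$ be the probability that a token with label $u$ is now at $w$. Initially $M$ is the identity matrix. Sensor $w$ stores the column $q_w=M(\cdot,w)$. Put

$$F(q)=\sum_u\omega_uq(u)^2,\qquad \Phi(M)=\sum_wF(q_w).$$

In each slot, the following quadratic program is solved for each patch $P_e$. Its variables are vectors $J_{ww'}$, one for each ordered pair of neighbors in $P_e$:

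$$\begin{aligned}\text{minimize }\ &\sum_{w\in P_e}F\Big(q_w+\sum_{w'}(J_{w'w}-J_{ww'})\Big)\\ \text{subject to }\ &0\le J_{ww'}\le \frac{q_w}{\Delta},\qquad \sum_uJ_{ww'}(u)=\frac1{2\Delta}.\end{aligned}\tag{3}$$

Let $J^e$ be the minimizer of least norm, extended by zero outside the patch. In the last round of the slot, a token with label $u$ at $w$ moves to $w'$ with probability

$$\frac1{\Delta\ell}\sum_e\frac{J^e_{ww'}(u)}{q_w(u)}. \tag{4}$$

Each sensor lies in at most $\Delta\ell$ patches, so these probabilities sum to at most one. The total flows across a link in the two directions are equal, so $M$ stays doubly stochastic. Its final value is the *kernel* of the leg.

**Phases.** A phase uses positive priorities $\lambda_v$. Let $\eta=1/576$, and let $L=2^\nu$ be the largest power of two not exceeding $m/144$. The phase consists of legs $0,1,\dots,L-1$, with kernels $K_0,\dots,K_{L-1}$.

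Leg 0 has unit weights and scale $4m/\eta$. Leg $j\ge1$ has *level* $k$ if $2^k$ is the largest power of two dividing $j$. Its scale and its row vector of weights are

$$s_k=36\cdot2^k(\nu-k)^3,\qquad \omega=\sum_{i=j-2^k}^{j-1}\lambda K_{i+1}\cdots K_{j-1}, \tag{5}$$

where an empty product is the identity.

Let $p_v$ be the probability that a token started uniformly is at $v$ at the end of some leg of the phase. After the phase, the priorities receive the multiplicative update (cf. [15])

$$\lambda_v\leftarrow(1-p_v+\eta/2)\,\lambda_v. \tag{6}$$

A *run* starts with all priorities equal to one and has $\lceil(4/\eta)\ln(2m^{3/2})\rceil$ phases. Runs are repeated indefinitely.

We can now state the results. The first applies to every rule.

**Theorem 1:** There are absolute constants $c>0$ and $m_0$ with the following property. Let $m\ge m_0$ and $1\le r\le\sqrt m$. For every distributed routing rule and every initial holder, there is a sequence of paths $\{G_t\}$ such that, with probability at least $3/4$, some sensor has not held the token after

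$$c\,(m/r)^2\log m$$

slots. This remains true if all sensors are told $G_1,\dots,G_{t-1}$ at the start of slot $t$.

**Theorem 2:** In the model of Section II-A, the rule above is distributed and transmits the token at most once per slot. Its runs have a fixed length

$$T\le C\Big(\frac{m^2}{r^2}+m\log^4m\Big)\log m,$$

where $C$ depends only on $\Delta$. In each run, whatever happened earlier, the token visits all sensors with probability at least $1/2$.

Together the theorems give, for fixed $\Delta$,

$$T^*(m,r)=\Theta\Big(\frac{m^2\log m}{r^2}\Big)\qquad\text{for } 1\le r\le\frac{\sqrt m}{\log^2m}. \tag{7}$$

Three remarks are in order. First, Theorem 1 allows $r$ hops of the token per slot, while Theorem 2 uses one. In the range of (7), the order of the cycle time is thus set by how far topology information travels, and a faster token does not improve it.

Second, the bound of [6] for a walk that takes $r$ steps per slot is $O(m^2\log m/r)$ slots and $O(m^2\log m)$ token transmissions. In the range of (7), Theorem 2 improves these by factors of $r$ and $r^2$, at the cost of control traffic.

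Third, the logarithm in (7) is caused by the changing topology. On a static graph of bounded degree, the random walk has cover time $O(m^2)$. The example showing that the logarithm is needed in [6] has unbounded degree.

We next convert Theorem 2 into a rate of convergence.

**Theorem 3:** Route the token as in Theorem 2, and suppose that the following conditions hold:

1) The set $X$ is closed and convex, each $f_i$ is convex, and (1) has a nonempty solution set $X^*$ with value $f^*$.
2) For $x\in X$, the vector $E[\nabla g_i(x,R_i)]$ is a subgradient of $f_i$ at $x$, and $E\|\nabla g_i(x,R_i)\|^2\le B_i^2$.
3) The samples are independent of each other and of the routing.
4) There is $\mu>0$ with $f(x)-f^*\ge\mu\,\mathrm{dist}(x,X^*)^2$ on $X$, and $\alpha_n=1/(\mu(n+2))$.

Let $B=\sum_iB_i$, and let $n(t)$ be the number of cycles completed in $t$ slots. Then

$$E\big[\mathrm{dist}(x_{n(t)},X^*)^2\big]\le\frac{2B^2}{\mu^2}\cdot\frac Tt .$$

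## IV. AN EXAMPLE

Suppose that the measurements lie in $[0,1]$ and that we want the average of their means, such as the average pollution level considered in [1]. Take $X=[0,1]$ and $g_i(x,R_i)=(x-R_i)^2$. Then $\mu=m$ and $B=2m$, so Theorem 3 gives mean square error at most $8T/t$. In the range of (7), any fixed accuracy is reached in $O((m/r)^2\log m)$ slots.

This time is optimal up to the logarithm among all methods in which a sensor makes no use of its measurements before it first holds the token. To see this, place one barrier of Appendix A, with $\Theta(m/r)$ cells, between two groups of at least $m/4$ sensors each. Start the token in the first group. Compare the field that is zero everywhere with the field that equals one on the second group and zero elsewhere.

The two executions agree until the token reaches the second group. By Lemma 1, with probability at least $1/2$ this takes more than $c'(m/r)^2$ slots, for some constant $c'>0$. The two averages differ by at least $1/4$. Hence, for one of the fields and some graph sequence, the mean square error at that time is at least $1/128$.

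## V. CONCLUDING REMARKS

We found the optimal order of the cycle time of an incremental method on always-connected networks of bounded degree, for topologies fixed in advance and $r\le\sqrt m/\log^2m$. The lower bound also applies to models that require connectivity only over windows of several slots, since those models include our sequences.

The upper bound uses synchronous slots and large control messages, and we have not optimized its constants. It would be useful to attain it with short control messages. For $r>\sqrt m/\log^2m$ we have not determined the exact order of the cycle time.

## APPENDIX

### A. Proof of Theorem 1

We construct a random sequence of paths, independent of the rule. Averaging over it then yields a fixed sequence.

The proof uses two properties of a rule. In one slot the token moves at most $r$ hops. Moreover, given the past graphs and all the randomness of the rule, including any measurements, its route in the slot is determined by the neighbor sets of the sensors within $2r$ hops of its starting sensor.

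Let $\kappa=3r+1$. A *barrier* with $n$ cells is a stretch of the path divided, from left to right, into cells $1,\dots,n$ of $\kappa$ positions each. *Brick* $i$ is the union of cells $i$ and $i+1$. It is *active* in slot $t$ if $i\equiv t\pmod 2$. At the start of each slot, the order of the sensors in each active brick is reversed with probability $1/2$, independently of everything else.

Call an interval of slots *crossed* if one of its slots ends with the token to the left of cell 2 and another ends with the token to the right of cell $n-1$.

**Lemma 1:** Let $n\ge12$. Consider a fixed interval of $N$ slots in which, after the first slot, no sensor outside the barrier changes sides. It is crossed with probability at most $2\exp(-n^2/(32N))$.

*Proof:* Suppose slot $t-1$ ends with the token in a brick that is active in slot $t$. Put $\xi_t=-1$ or $+1$ according as slot $t$ ends with the token to the left or to the right of the midpoint of that brick. In all other cases put $\xi_t=0$.

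We claim that $\xi_t$ has mean zero given the past graphs and the randomness of the rule. Number the positions in the brick $1,\dots,2\kappa$. Depending on the reversal, the holder starts slot $t$ at position $y$ or $2\kappa+1-y$, for some $y\le\kappa$.

- If $y\le\kappa-r$, the token cannot pass the midpoint during the slot. The reversal alone determines the sign of $\xi_t$.
- If $y>\kappa-r$, then $y\ge2r+2$, so all sensors within $2r+1$ hops of the holder lie in the brick. Those within $2r$ hops have the same neighbor sets whether or not the brick is reversed. The token therefore ends at the same sensor in both cases, and that sensor is on opposite sides of the midpoint in the two cases.

This proves the claim. Now note that the token stays within $r$ positions of its brick. As long as it remains in cells $2,\dots,n-1$, it always lies in an active brick, and the index of that brick changes by $\xi_t$ in slot $t$.

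The token advances at most two cells per slot. A crossing from left to right therefore contains consecutive slots that end in cells $2,\dots,n-1$, the first in a cell numbered at most 3 and the last in a cell numbered at least $n-2$. Over this stretch the brick index grows by at least $n-6\ge n/2$. The other direction is symmetric.

Thus, in a crossed interval, some partial sum of the $\xi_t$, taken from the start of the interval, has absolute value at least $n/4$. The maximal Azuma-Hoeffding inequality gives the bound. ∎

One barrier gives a delay of order $(m/r)^2$. To gain the logarithm, we let sensors change sides according to many different schedules. The idea of hiding a vertex in this way comes from [9], [10]. Our barriers are sometimes crossed quickly, so we use a hierarchy of them.

Let $n$ be the largest power of two with $\kappa n\le m/2$. Then $n\ge m/(16r)\ge\sqrt m/16$. Put $D=\lfloor\frac12\log_2n\rfloor$. The path consists, in order, of

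$$\text{depot }1,\ \text{barrier }1,\ \text{depot }2,\ \dots,\ \text{barrier }D,\ \text{depot }D+1 .$$

Barrier $j$ has $n2^{-j}$ cells, which is at least 12 for large $m$. The barriers use at most $m/2$ sensors. A depot is a stretch holding the sensors currently assigned to it, in order of identity.

Divide time into *level-$j$ epochs* of $n^28^{-j}$ slots. A *plan* for a level-$j$ epoch is one of the following:

- stay in depot $j$;
- stay in depot $j+1$;
- if $j<D$, follow a plan for each of the eight level-$(j+1)$ epochs inside it.

A *schedule* is a list of plans for the first $k$ level-1 epochs, with $k$ chosen below. It is a forest, and its *size* is the number of nodes. Listing the nodes in preorder encodes schedules by a prefix-free code over three letters. Hence at most $3^S$ schedules have size at most $S$.

Take $S=\lfloor\log_3(m/4)\rfloor$, and assign one sensor to follow each schedule of size at most $S$. Reassignments occur at the starts of slots. All remaining sensors, including the initial holder, stay in fixed depots, with at least one in each depot.

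A reassignment strictly inside a level-$j$ epoch involves only depots numbered $j+1$ or higher. Lemma 1 therefore applies to barrier $j$ during that epoch, which is crossed with probability at most

$$\rho_j=2\exp(-2^j/32).$$

If the epoch is not crossed, then at least one of depots $j$ and $j+1$ never has the token during it. Indeed, a slot in which depot $j$ has the token ends to the left of cell 2 of barrier $j$, and symmetrically for depot $j+1$.

Given the route of the token, build a schedule from the top down. In an epoch that is not crossed, stay in a depot that the token avoids. In a crossed epoch, subdivide. This succeeds unless some level-$D$ epoch is crossed. If the resulting schedule has size at most $S$, its sensor never holds the token.

There are $k8^{j-1}$ level-$j$ epochs, and each crossed epoch contributes at most eight nodes. The size is thus bounded by a random variable with mean at most $C_1k$, where

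$$C_1=1+\sum_{j\ge1}8^j\rho_j<\infty .$$

Take $k=\lfloor S/(8C_1)\rfloor$. By Markov's inequality, the size exceeds $S$ with probability at most $1/8$. A level-$D$ epoch is crossed with probability at most $k8^D\rho_D$. This is below $1/8$ for large $m$, since $2^D\ge m^{1/4}/8$.

Hence, with probability at least $3/4$, some sensor is unvisited after $kn^2/8\ge c(m/r)^2\log m$ slots. ∎

### B. Proof of Theorem 2

If $r<9$ or $m<144$, take a run to be twice the bound on the expected cover time from Section II-A and apply Markov's inequality. We treat the remaining case. Below, $c$ and $C$ denote positive constants that depend only on $\Delta$ and may change from line to line.

We first show that the patches detect every cut. For a set $A$ of sensors, put

$$N_e=|\{i:v_{e,i}\in A\}|,\qquad n_e(A)=\min(N_e,\ell-N_e).$$

**Lemma 2:** Every orbit of $\sigma$ has at least $\ell$ arcs, and

$$\sum_en_e(A)\ge\ell\min\{\ell/16,\ |A|,\ m-|A|\}.$$

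*Proof:* Color the orbits with two colors, and call an edge *mixed* if its two arcs have different colors. Let $v$ have neighbors $u_1,u_2,\dots$ in cyclic order. The arcs $(u_i,v)$ and $(v,u_{i+1})$ have the same color. The mixed edges at $v$ therefore correspond to the color changes in a cyclic sequence, and their number is even. If there is a mixed edge, the mixed edges contain a cycle, so there are more than $\ell$ of them. If there is none, all arcs have the same color, because $H$ is connected.

Give one orbit its own color. Then either it has more than $\ell$ arcs, or it contains all the arcs, of which there are at least $2(m-1)\ge\ell$. This proves the first claim.

Along an orbit, $N_e$ changes by at most one per step. If $N_e=\ell/2$ for some $e$, then $\ell/4$ consecutive arcs have $n_e(A)\ge\ell/4$, and we are done.

Otherwise each orbit has a fixed majority side, either $A$ or its complement. Color the orbit by that side. Call an arc *wrong* if its tail is on the other side, and let $k$ be the number of wrong arcs. Then $\sum_en_e(A)=\ell k$.

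For a mixed edge $uv$, the arcs $(u,v)$ and $\sigma(v,u)$ have the same tail and different colors, so one of them is wrong. An arc arises in this way from at most two edges. Hence $k>\ell/2$ if there is a mixed edge. If there is none, all arcs have the same color, and every sensor on the other side is the tail of a wrong arc. Then $k\ge\min(|A|,m-|A|)$. ∎

By the first claim, a sensor appears at most $\Delta$ times in the list $v_{e,1},\dots,v_{e,\ell}$, and it belongs to $P_e$ for at least $\ell$ arcs $e$.

For a function $h\ge0$ on the sensors, define

$$\mathcal E_e(h)=\min_{0\le a\le b}\Big\{b^2-a^2+\sum_{i=1}^{\ell}\mathrm{dist}\big(h(v_{e,i}),[a,b]\big)^2\Big\}.$$

**Lemma 3:** If $\sum_wh(w)\le2$ and $d=\max h-\min h$, then

$$\mathcal E:=\frac1\ell\sum_e\mathcal E_e(h)\ge c\,d^2\min(1,\ell^2d).$$

*Proof:* Assume $d>0$, and put $\theta_1=\min h+d/3$ and $\theta_2=\min h+2d/3$.

Suppose fewer than $\ell/\Delta$ sensors have $h>\theta_2$. Then each patch containing a fixed maximizer has two values that differ by at least $d/3$. For any $[a,b]$, either $b-a\ge d/9$ or one of these values is at distance at least $d/9$ from $[a,b]$. Since $b^2-a^2\ge(b-a)^2$, we get $\mathcal E\ge d^2/81$. The same argument, with a minimizer, applies if fewer than $\ell/\Delta$ sensors have $h\le\theta_1$.

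In the remaining case, Lemma 2 gives

$$\sum_e\int_{\theta_1}^{\theta_2}n_e(\{h>\theta\})\,d\theta\ge c\,\ell^2d. \tag{8}$$

Fix $e$, let $[a,b]$ attain $\mathcal E_e=\mathcal E_e(h)$, and let $k_e=|\{i:h(v_{e,i})>\theta_1\}|$. The integrand is at most $k_e\le\ell$. We split the integral into three parts.

- The part of $[a,b]$ above $\theta_1$ has length at most $(b^2-a^2)/(2\theta_1)\le3\mathcal E_e/(2d)$. It contributes at most $3\ell\mathcal E_e/(2d)$.
- For $\theta>b$, the integrand is at most $\min(k_e,|\{i:h(v_{e,i})>\theta\}|)$. This part is at most the sum of the $k_e$ largest numbers $(h(v_{e,i})-b)^+$, and hence at most $\sqrt{k_e\mathcal E_e}$.
- In the same way, the part with $\theta<a$ is at most $\sqrt{k_e\mathcal E_e}$.

At most $6/d$ sensors have $h>\theta_1$, so $\sum_ek_e\le6\Delta\ell/d$. By (8) and the Cauchy-Schwarz inequality,

$$c\,\ell^2d\le\frac{3\ell^2\mathcal E}{2d}+2\ell\sqrt{\frac{6\Delta\mathcal E}{d}} .$$

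Thus $\mathcal E\ge cd^2$ or $\mathcal E\ge c\ell^2d^3$. ∎

The next lemma is the main step. The constraints in (3) couple the labels, yet the decrease in the objective is bounded below by a sum over single labels. For a probability vector $q$, define

$$\gamma_u(q)=\big(2q(u)-F(q)/\omega_u\big)^+,\qquad h_u(w)=\gamma_u(q_w).$$

Since $h_u(w)\le2M(u,w)$, we have $\sum_wh_u(w)\le2$.

**Lemma 4:** Let $q'_w$ be the columns produced by the solution of (3) in $P_e$. Then

$$\Gamma_e:=\sum_{w\in P_e}\big(F(q_w)-F(q'_w)\big)\ge c\sum_u\omega_u\mathcal E_e(h_u).$$

*Proof:* Each $q'_w$ is a probability vector. Put $Q_w(u)=2\omega_uq'_w(u)-F(q'_w)$, which is a weighted form of the classical quadratic scoring rule. Every probability vector $q$ satisfies

$$F(q)=\langle q,Q_w\rangle+F(q-q'_w). \tag{9}$$

Write $A_w=F(q_w-q'_w)$ and $\delta_{ww'}=Q_w-Q_{w'}$. Applying (9) to $q_w$ and to $q'_w$ gives

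$$\Gamma_e=\sum_wA_w+\sum_{(w,w')}\langle J^e_{ww'},\delta_{ww'}\rangle. \tag{10}$$

Fix $(w,w')$, and abbreviate $\delta=\delta_{ww'}$ and $\bar\delta=\langle q_w,\delta\rangle$. By (9),

$$\bar\delta=F(q_w-q'_{w'})-A_w\ge-A_w .$$

At the solution, the gradient of the objective of (3) with respect to $J_{ww'}$ is $-\delta$ plus a constant vector. The sum of the entries of $J_{ww'}$ is fixed. Hence $J^e_{ww'}$ maximizes $\langle J,\delta\rangle$ over its feasible set.

Let $\chi(u)=\mathrm{sign}(\delta(u)-\bar\delta)$ and $\bar\chi=\langle q_w,\chi\rangle$. The vector $J(u)=q_w(u)(2+\chi(u)-\bar\chi)/(4\Delta)$ is feasible. Therefore

$$4\Delta\langle J^e_{ww'},\delta\rangle\ge2\bar\delta+\langle q_w,|\delta-\bar\delta|\rangle\ge\langle q_w,|\delta|\rangle-3A_w .$$

Each $w$ has at most $\Delta$ neighbors, so (10) yields

$$\Gamma_e\ge\frac14\sum_wA_w+\frac1{4\Delta}\sum_{(w,w')}\langle q_w,|\delta_{ww'}|\rangle. \tag{11}$$

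Put $h'_u(w)=\gamma_u(q'_w)$. Then $h'_u(w)\le2q'_w(u)$ and $\omega_u|h'_u(w)-h'_u(w')|\le|\delta_{ww'}(u)|$. We also have

$$h'_u(w)^2-h'_u(w')^2\le8q_w(u)\,|h'_u(w)-h'_u(w')|+16\big(q_w(u)-q'_w(u)\big)^2 .$$

Indeed, when the left side is positive, the first term bounds it if $q_w(u)\ge q'_w(u)/2$, and the second term bounds it otherwise.

Let $a_u$ and $b_u$ be the minimum and maximum of $h'_u$ on $P_e$. Sum the last inequality along a simple path in $P_e$ from a maximizer to a minimizer, and then sum over $u$ with weights $\omega_u$. By (11),

$$\sum_u\omega_u(b_u^2-a_u^2)\le C\,\Gamma_e. \tag{12}$$

It remains to compare $h'_u$ with $h_u$. We claim that $\gamma$ is 5-Lipschitz on probability vectors in the norm $\|q\|_\omega=\sqrt{F(q)}$. If $\gamma_u(q)>0$, then $1/\omega_u<2q(u)/F(q)$. The sum of $1/\omega_u$ over these $u$ is thus at most $2/F(q)$. Along a line segment, $|\dot F|\le2\sqrt F\,\|\dot q\|_\omega$. So, almost everywhere,

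$$\|\dot\gamma\|_\omega\le2\|\dot q\|_\omega+|\dot F|\sqrt{2/F}\le5\|\dot q\|_\omega .$$

This proves the claim, and it gives $\sum_u\omega_u(h_u(w)-h'_u(w))^2\le25A_w$. Use the interval $[a_u,b_u]$ in the definition of $\mathcal E_e(h_u)$. The lemma follows from (11) and (12). ∎

**Lemma 5:** Let $W=\sum_u\omega_u$. Put $\Phi_0=1$ if all weights equal one, and $\Phi_0=2W/m$ otherwise. For a suitable $C_0$, the kernel $K$ of a leg of scale $s$ satisfies

$$\Phi(K)\le\Phi_0+2W/s.$$

*Proof:* Let a slot change $M$ into $M'$. By (4), each new column is a convex combination of the old column and the columns produced by the patches containing that sensor, each patch having weight $1/(\Delta\ell)$. Put $d_u=\max h_u-\min h_u$. Convexity of $F$ and Lemmas 3 and 4 give

$$\Phi(M)-\Phi(M')\ge\frac1{\Delta\ell}\sum_e\Gamma_e\ge c\sum_u\omega_ud_u^2\min(1,\ell^2d_u). \tag{13}$$

In particular, $\Phi$ never increases.

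We have $F(q)=\sum_uq(u)(2\omega_uq(u)-F(q))\le\sum_u\omega_uq(u)\gamma_u(q)$, and the rows of $M$ sum to one. Hence $\Phi(M)\le\sum_u\omega_u\max h_u$.

Each row of $M$ has an entry at most $1/m$, so $\min h_u\le2/m$. With unit weights, $F(q)\ge1/m$, and so $\min h_u\le1/m$. In both cases,

$$\Phi(M)\le\Phi_0+\sum_u\omega_ud_u .$$

For all $d\ge0$ and $s>0$ we have $d^2\min(1,\ell^2d)\ge(d-1/s)/\tau(s)$. Thus (13) implies, for every $s>0$,

$$\Phi(M)-\Phi(M')\ge\frac{c}{\tau(s)}\Big(\Phi(M)-\Phi_0-\frac Ws\Big).$$

Consequently, for $s\ge1$, the value of $\Phi$ falls from $\Phi_0+4W/s$ to $\Phi_0+2W/s$ within $C\tau(s)$ slots. Initially $\Phi=W$, so the desired bound already holds at scales up to 2. Apply the last statement at the scales $\dots,s/4,s/2,s$. Since $\tau(s/2)\le\tau(s)/2$, the total time is at most $2C\tau(s)$. ∎

**Lemma 6:** In each phase, $\sum_v\lambda_vp_v\ge\eta\Lambda$, where $\Lambda=\sum_v\lambda_v$.

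*Proof:* The kernels depend only on the graph sequence. Start the token uniformly, and let $Y_i$ be its position at the end of leg $i$. Then $Y_0,\dots,Y_{L-1}$ is a Markov chain, and each $Y_i$ is uniform.

For $j$ of level $k$, let $I_j=\{j-2^k,\dots,j-1\}$ and $I'_j=\{j,\dots,j+2^k-1\}$. Every pair $i<i'$ lies in $I_j\times I'_j$ for some $j$, determined by the highest binary digit in which $i$ and $i'$ differ. Counting each sensor at its last appearance gives

$$\sum_v\lambda_vp_v\ge\frac{L\Lambda}m-\sum_{j=1}^{L-1}U_j,\qquad U_j=\sum_{i\in I_j}E\big[\lambda_{Y_i}\mathbf 1\{Y_{i'}=Y_i\text{ for some }i'\in I'_j\}\big].$$

Fix $j$, and let $\psi_v(w)$ be the probability that $Y_{i'}=v$ for some $i'\in I'_j$, given $Y_j=w$. The kernels are doubly stochastic, so

$$\sum_w\psi_v(w)^2\le\sum_w\psi_v(w)\le2^k.$$

By (5) and two applications of the Cauchy-Schwarz inequality,

$$\begin{aligned}U_j&=\frac1m\sum_{i\in I_j}\sum_{v,u}\lambda_v\,(K_{i+1}\cdots K_{j-1})(v,u)\sum_wK_j(u,w)\psi_v(w)\\&\le\frac{2^{k/2}}m\sum_u\omega_u\|K_j(u,\cdot)\|_2\ \le\ \frac{2^{k/2}}m\sqrt{W\,\Phi(K_j)} .\end{aligned}$$

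Here $W=2^k\Lambda$. Since $i^32^{-i}\le4$ for positive integers $i$, we have $s_k\le144L\le m$. Lemma 5 then gives $\Phi(K_j)\le4W/s_k$, and so

$$U_j\le\frac{2^k\Lambda}{3m(\nu-k)^{3/2}} .$$

There are $L/2^{k+1}$ legs of level $k$, and $\sum_{i\ge1}i^{-3/2}<3$. Hence $\sum_jU_j\le L\Lambda/(2m)$. The lemma follows because $L>m/288$. ∎

*Covering.* Fix a sensor $v$. Let $\zeta(w)$ be the probability that the token starts the current phase at $w$ and has not ended any earlier leg of the run at $v$. We show by induction that $\|\zeta\|_2^2\le\lambda_v$. This holds at the start of the run, for any initial holder.

A phase replaces $\zeta$ by $\zeta K_0V$, where $V$ is the kernel from $Y_0$ to $Y_{L-1}$ restricted to the event that no $Y_i$ equals $v$. The matrix $V$ is nonnegative and dominated by a doubly stochastic matrix, so its operator norm is at most one.

Let $\pi$ be the uniform distribution. The vector $\pi V$ has entries at most $1/m$ and total mass $1-p_v$. Thus $\|\pi V\|_2^2\le(1-p_v)\|\pi\|_2^2$. By Lemma 5,

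$$\|K_0-\mathbf 1\mathbf 1^T/m\|_F^2=\Phi(K_0)-1\le\eta/2 .$$

Write $\zeta=a\pi+\zeta^\perp$, with $\zeta^\perp$ orthogonal to $\pi$. Then

$$\|\zeta K_0V\|_2\le\sqrt{1-p_v}\,\|a\pi\|_2+\sqrt{\eta/2}\,\|\zeta^\perp\|_2\le\sqrt{1-p_v+\eta/2}\ \|\zeta\|_2 .$$

By (6), this completes the induction.

Lemma 6 shows that each phase multiplies $\Lambda$ by at most $1-\eta/2$. After $N$ phases, the probability that some sensor is unvisited is therefore at most

$$\sum_v\sqrt{m\lambda_v}\le m\sqrt\Lambda\le m^{3/2}e^{-\eta N/4}.$$

At the end of a run this is at most $1/2$.

*Length.* With $i=\nu-k$, the number of slots in a phase is at most

$$C\tau(4m/\eta)+C\sum_{i=1}^{\nu}\Big(Li^3+\frac{L^2}{\ell^2}\,i^62^{-i}\Big)\le C\Big(m\log^4m+\frac{m^2}{r^2}\Big).$$

A run has $O(\log m)$ phases, which gives the bound on $T$.

*Locality.* Let each sensor forward all its routing information to its neighbors in the first $r-1\ge2\ell$ rounds of every slot. The patches containing $w$ lie within $\ell$ hops of $w$, and the edges of $H$ that define them are determined within $2\ell$ hops. So $w$ can solve the programs (3) that involve it, and can compute (4) and its new column.

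These programs involve only the weights of labels with positive mass in the patch. Information travels along every route that the token could take, so those weights are available. For the same reason, each sensor learns every kernel entry and priority that occurs on a route of positive probability ending at that sensor. These determine its own weight in (5) and its own $p_v$ in (6), the latter by summing over first visits. Hence the rule is distributed. ∎

### C. Proof of Theorem 3

The estimate for one cycle is that of [1], [2]. We repeat it to show that the order of the sensors is immaterial. Condition on the entire route of the token, and number the sensors in the order in which they update in cycle $n$. Let $z_0=x_n,z_1,\dots,z_m=x_{n+1}$ be the successive estimates, and let $y$ be the point of $X^*$ nearest to $x_n$. With expectations also conditional on $x_n$,

$$E\|z_i-y\|^2\le E\|z_{i-1}-y\|^2-2\alpha_nE[f_i(z_{i-1})-f_i(y)]+\alpha_n^2B_i^2 .$$

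Moreover, $f_i(z_{i-1})\ge f_i(x_n)-B_i\|z_{i-1}-x_n\|$ and $E\|z_{i-1}-x_n\|\le\alpha_n\sum_{j<i}B_j$. Sum over $i$ and use Condition 4. Writing $e_n$ for the expectation of $\mathrm{dist}(x_n,X^*)^2$ given the route, we obtain

$$e_{n+1}\le(1-2\mu\alpha_n)e_n+\alpha_n^2B^2 .$$

Conditions 2 and 4 give $\mathrm{dist}(x_0,X^*)\le B/\mu$. Induction now yields $e_n\le B^2/(\mu^2(n+1))$.

Each run that visits all sensors completes at least one cycle. By Theorem 2, $n(t)$ stochastically dominates a binomial variable with parameters $\lfloor t/T\rfloor$ and $1/2$. Therefore

$$E\Big[\frac1{n(t)+1}\Big]\le\frac2{\lfloor t/T\rfloor+1}\le\frac{2T}t .$$

Since $n(t)$ is determined by the route, the theorem follows. ∎
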